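# The Label Overhead of Distribution-Specific Agnostic Boosting

Claude

*Autonomous unpublished manuscript*

## Abstract

The booster of Kalai and Kanade (2009) takes a $(\gamma,\epsilon_0)$ agnostic weak learner for a fixed marginal and comes within $\alpha+\epsilon$ of the best correlation in the class, where $\alpha=\epsilon_0/\gamma$. It multiplies the number of labels by $O(1/(\gamma\epsilon)^2)$, whether the weak learner is passive or active. Ignoring running time, we determine the optimal exponents in this overhead when $\gamma,\alpha\le 1/2$ and $\epsilon/\alpha$ is small. They differ in the two cases. Up to logarithmic factors and an additive $\tilde O(1/(\gamma\epsilon)^2)$ labels, overhead $\alpha^2/(\gamma\epsilon)^2$ suffices for passive weak learners, and $\alpha/(\gamma\epsilon)^2$ suffices for weak learners that make queries. We construct classes that force passive learners to pay $\Omega(\alpha^2/(\gamma\epsilon)^2)$. For every $\kappa>0$, with $\epsilon/\alpha$ below a constant depending on $\kappa$, we also construct classes with an active weak learner that force overhead $\Omega(\alpha/(\gamma\epsilon)^{2-\kappa})$, even with membership queries. The lower bounds are unconditional and are not limited to black-box boosters.

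## 1 Introduction

A booster that changes only labels can be used with a weak learner designed for a single distribution. It can also be used with a weak learner that chooses which labels to see. Kalai and Kanade [1] proved a boosting theorem with both features. If the weak learner uses $q$ labels and guarantees correlation $\gamma\cdot\mathrm{opt}-\epsilon_0$, their booster uses about $q/(\gamma\epsilon)^2$ labels and guarantees correlation $\mathrm{opt}-\alpha-\epsilon$. We call $\alpha=\epsilon_0/\gamma$ the *floor* of the weak learner, and the ratio of the two label counts the *overhead*.

This paper asks how much of that overhead is necessary. Table 1 gives the answer.

| Weak learner | Overhead in [1] | Sufficient | Necessary |
|---|---|---|---|
| Passive | $1/(\gamma\epsilon)^2$ | $\alpha^2/(\gamma\epsilon)^2$ | $\alpha^2/(\gamma\epsilon)^2$ |
| Active or membership queries | $1/(\gamma\epsilon)^2$ | $\alpha/(\gamma\epsilon)^2$ | $\alpha/(\gamma\epsilon)^{2-\kappa}$ |

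Table 1: Worst-case overhead for $q\ge\alpha^{-2}$, $\gamma,\alpha\le1/2$ and small $\epsilon/\alpha$. The new upper bounds omit a factor $\log^3(2/\epsilon)$ and are not computationally efficient. The first lower bound is against passive learners, and the second is against all learners.

There are three consequences in this range of parameters. First, for a constant floor, the label count of [1] is optimal up to a constant factor among all algorithms. Second, for a polynomially small floor it can always be improved by a polynomial factor. Third, weak learners that choose their labels are more expensive to boost than passive ones. For example, let $\gamma=1/2$ and let $\epsilon$ be a small constant multiple of $\alpha$. The overhead in [1] is then of order $\epsilon^{-2}$. The optimal overhead is at most polylogarithmic for passive weak learners, but it can be $\Omega(\epsilon^{-1+\kappa})$ for active ones.

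The example behind the third statement has about $1/\alpha$ regions. An active weak learner can cheaply test each region for a linear signal, and then spend its labels on any one region that passes. We fill all regions but one with decoys. A decoy has a linear signal, but it gives no way to improve on the constant classifier. Telling a decoy from the useful region costs nearly as much as learning that region, and an accurate learner must pay this cost in a constant fraction of the regions.

**Related work.** Feldman [2] obtained distribution-specific agnostic boosting independently of [1]. Later improvements in sample complexity assume that the weak hypotheses come from a class of bounded size or dimension $D$. Ghai and Singh reuse examples [3], and use unlabeled data to reach $O(D/(\gamma\epsilon)^2)$ labels [4]. For weak learners that succeed under every marginal, da Cunha et al. [5, 6] show that excess $\epsilon$ takes $\tilde\Theta(D/(\gamma\epsilon)^2)$ examples when $\epsilon_0\le\gamma/2$. The weak learner in their lower bound uses about $D/\epsilon_0^2$ examples, so that bound gives no growing overhead at excess $\alpha+\epsilon$. We make no assumption on the weak hypotheses and compare label counts directly.

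The closest work is that of Blanc, Hayderi, Koch and Tan [7]. They prove an unconditional $\tilde\Omega(1/\gamma^2)$ overhead for smooth boosting of passive learners on noiseless data. As in their example, the advantage of our weak learner grows like the square root of its sample size. To our knowledge, the dependence on the floor and the separation between passive and active weak learners are new.

Several tools are borrowed. The upper bound uses learning from covers [8], the minimax proof of the hard-core lemma [9], sampling from a vote [10], and chaining with robust mean estimates [11]. Detecting a linear signal with far fewer examples than are needed to learn it follows Kong and Valiant [12]. Matching moments along a hidden Gaussian direction is familiar from statistical query lower bounds [13].

### 1.1 Preliminaries

Let $\mu$ be a fixed distribution on a finite or countable set $X$, and let $\mathcal C$ be a class of functions $X\to\{-1,1\}$. A *target* is any $f:X\to[-1,1]$. Each request for the label of $x$ returns an independent sign with mean $f(x)$. We write
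$$\langle h,f\rangle=\mathbb E_\mu[hf],\qquad \mathrm{cor}(\mathcal C,f)=\sup_{c\in\mathcal C}\langle c,f\rangle .$$

A *passive* learner sees the labels of independent examples from $\mu$. An *active* learner receives independent unlabeled examples and adaptively requests some of their labels. A *membership-query* learner may request the label of any point, so it can simulate the other two. Learners may be randomized and may depend on $\mu$ and $\mathcal C$. As in [1, Definition 1], their hypotheses take values in $[-1,1]$.

**Definition 1.** *A learner is a $(\gamma,\epsilon_0,\delta)$ weak learner if, for every target $f$, its output satisfies $\langle h,f\rangle\ge\gamma\,\mathrm{cor}(\mathcal C,f)-\epsilon_0$ with probability at least $1-\delta$. A learner has excess $e$ if, for every $f$, its output satisfies $\langle h,f\rangle\ge\mathrm{cor}(\mathcal C,f)-e$ with probability at least $2/3$.*

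We always write $\epsilon_0=\gamma\alpha$. Let $u_+=\max\{u,0\}$, and let $\mathrm{clip}$ be projection onto $[-1,1]$. We use the following standard facts.

- **(F1) Median of means** (see [11, Theorem 2.1]). Let $\delta\le1/2$. From $n\ge C\log(1/\delta)$ samples of a variable with variance $v$, its mean can be estimated within $C\sqrt{v\log(1/\delta)/n}$ with probability at least $1-\delta$. Here $C$ is an absolute constant.
- **(F2) Gaussian smoothing** (see [14, Chapter 11]). Let $M\sim N(0,\rho^2)$ and $G\sim N(0,1-\rho^2)$ be independent. If $\Delta$ is orthogonal under $N(0,1)$ to all polynomials of degree less than $k$, then $\|\mathbb E[\Delta(M+G)\mid M]\|_2\le|\rho|^k\|\Delta\|_2$. In particular, if two jointly normal variables have correlation $\rho$, then a function of one and a function of the other have correlation at most $|\rho|$ in absolute value.
- **(F3) Kerdock bases** [15]. If $d$ is a power of $4$, then $\mathbb R^d$ has $d/2+1$ orthonormal bases such that vectors from different bases have inner product $\pm d^{-1/2}$.

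## 2 Main results

**Theorem 1.** *Let $0<\epsilon\le\alpha\le1$ and $0<\gamma\le1$. Suppose $\mathcal C$ has a $(\gamma,\gamma\alpha,1/2)$ weak learner that uses at most $q$ labels, possibly by membership queries. Then $\mathcal C$ has a passive learner with excess $\alpha+\epsilon$ and $\pm1$-valued output that uses*
$$O\!\left(\frac{\alpha q+1}{\gamma^2\epsilon^2}\,\log^3\frac2\epsilon\right)$$
*examples. If the weak learner is passive, $\alpha q$ can be replaced by $\alpha^2q$.*

We make no claim about the running time of this learner. The next theorem shows that the weaker bound for active learners has the right exponents.

**Theorem 2.** *For every $\kappa>0$ there is $b>0$ such that the following holds whenever $\gamma,\alpha\in(0,1/2]$ and $0<\epsilon\le b\alpha$. There are a finite $X$, a distribution $\mu$ and a class $\mathcal C$ with an active $(\gamma,\gamma\alpha,(\gamma\epsilon)^3)$ weak learner whose label budget is $q\ge\alpha^{-2}$, such that every membership-query learner with excess $\alpha+\epsilon$ needs at least*
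$$\frac{b\,\alpha q}{(\gamma\epsilon)^{2-\kappa}}$$
*queries. The weak learner uses $O_\kappa(q/\alpha)$ unlabeled examples.*

For passive learning, the loss of $\kappa$ can be avoided.

**Theorem 3.** *There is an absolute constant $b>0$ such that the following holds whenever $\gamma,\alpha\in(0,1/2]$ and $0<\epsilon\le b\alpha$. For arbitrarily large $m$, there are a finite $X$, a distribution $\mu$ and a class $\mathcal C$ with a passive $(\gamma,\gamma\alpha,(\gamma\epsilon)^3)$ weak learner using $m$ examples, such that excess $\alpha+\epsilon$ requires*
$$\frac{b\,\alpha^2m}{\gamma^2\epsilon^2}\ \text{ examples for passive learners},\qquad \frac{b\,\alpha^3m}{\gamma^2\epsilon^2}\ \text{ queries for membership-query learners}.$$
*This holds even if the target is promised to lie in $\mathcal C$.*

The failure probability $(\gamma\epsilon)^3$ is small enough for [1, Theorem 1] to apply directly to these weak learners. For constant $\alpha$, Theorem 3 therefore matches the label count of that theorem up to a constant factor.

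## 3 Analysis of the Upper Bound

The analysis has two parts. First, we approximate each concept by a clipped average of weak hypotheses. These hypotheses come from targets so close to pure noise that their labels carry little information. Second, we use this to bound the metric entropy of the approximating functions. The two kinds of weak learner differ in one place: a passive learner receives the average information per point, while a learner with queries may receive the maximum.

Let $P_f$ be the law of the weak learner's output on target $f$. Let $P$ be the equal mixture of $P_0$ and the point mass at the zero hypothesis. For $\lambda\in(0,1]$, put
$$I(\lambda)=2q\lambda^2+3\quad\text{in general},\qquad I(\lambda)=4q\alpha\lambda+3\quad\text{in the passive case}.$$

**Lemma 1.** *For every $c\in\mathcal C$ and $\lambda\in(0,1]$, there is a distribution $Q$ on hypotheses with $\mathrm{KL}(Q\|P)\le I(\lambda)$ such that $s=\frac2\gamma\,\mathbb E_{h\sim Q}h$ satisfies*
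$$\mu\{cs<1\}\le 2\alpha/\lambda,\qquad \mathbb E_\mu(1-cs)_+\le\alpha/\lambda .$$

*Proof.* Put $a=\alpha/\lambda$. Take any $w:X\to[0,1]$ with $\mathbb Ew\le2a$, and let $f=\lambda wc$. A sign with mean $u$ has divergence at most $u^2$ from a uniform sign. By the chain rule and data processing, $\mathrm{KL}(P_f\|P_0)\le q\lambda^2$. For a passive learner, it is at most $q\,\mathbb Ef^2\le2q\alpha\lambda$.

Let $Q_w$ be $P_f$ conditioned on the event $\langle h,f\rangle\ge\gamma(\langle c,f\rangle-\alpha)$. This event has probability at least $1/2$. Using $u\ln u\ge-1/e$ on its complement gives
$$\mathrm{KL}(Q_w\|P_0)\le2\,\mathrm{KL}(P_f\|P_0)+2/e+\ln2 .$$
Replacing $P_0$ by $P$ adds at most $\ln 2$, so $\mathrm{KL}(Q_w\|P)\le I(\lambda)$. The mean $v$ of $Q_w$ satisfies
$$\mathbb E[w(1-cv/\gamma)]\le a.\tag{1}$$

The allowed weights $w$ form a compact convex set in the product topology. So do the means of distributions with $\mathrm{KL}(\cdot\|P)\le I(\lambda)$, because divergence is convex and lower semicontinuous. By the minimax theorem, one such mean $v$ satisfies (1) for all allowed $w$.

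Let $\ell=1-cv/\gamma$, and let $\tau\ge0$ be least with $\mu\{\ell>\tau\}\le2a$. Set $w=1$ on $\{\ell>\tau\}$ and $w=0$ on $\{\ell<\tau\}$. On $\{\ell=\tau\}$, choose $w$ so that $\mathbb Ew=2a$ if $\tau>0$, and set $w=0$ if $\tau=0$. Then (1) becomes
$$\mathbb E(\ell-\tau)_++2a\tau\le a .$$
Thus $\tau\le1/2$ and $\mathbb E(\ell-\tau)_+\le a(1-\tau)$.

Finally, mix the distribution with the zero hypothesis so that its mean becomes $v/(2(1-\tau))$. Convexity preserves the divergence bound. Now $1-cs=(\ell-\tau)/(1-\tau)$, and both claims follow. □

Fix one such $Q$ for each $c$ and $\lambda$, and write $u_{c,\lambda}=\mathrm{clip}(s)$. This function equals $c$ outside a set of measure at most $2\alpha/\lambda$. Let $u_c=u_{c,1}$ and $U=\{u_c:c\in\mathcal C\}$. By Lemma 1,
$$\|u_c-c\|_1\le\alpha.\tag{2}$$
Put $\Lambda=\alpha q+1$ in general, and $\Lambda=\alpha^2q+1$ in the passive case.

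**Lemma 2.** *Let $0<r\le2$. If $U'\subseteq U$ has pairwise $L_2(\mu)$ distances greater than $r$, then $\ln|U'|=O\big(\Lambda\log(4/r)/(\gamma r)^2\big)$.*

*Proof.* Set
$$L=\frac{r^2}{576\alpha},\qquad \lambda=\min\{1,1/L\},\qquad \eta=\tfrac12\min\{1,\sqrt L\},\qquad k=\left\lceil\frac{8\ln(256/r^2)}{\gamma^2\eta^2}\right\rceil .$$
For hypotheses $h_1,\dots,h_k$, define
$$\hat s=\frac2{\gamma k}\sum_ih_i,\qquad \hat u=\mathrm{clip}\Big(\frac{\hat s}{1-\eta}\Big).$$
This map does not depend on any concept.

Fix $c$, and draw the $h_i$ independently from the distribution $Q$ for $(c,\lambda)$. At each point, Hoeffding's inequality gives $|\hat s-s|\le\eta$ except with probability $2e^{-k\gamma^2\eta^2/8}\le r^2/128$. When $|\hat s-s|\le\eta$, we have $|\hat u-u_{c,\lambda}|\le2\eta$. If in addition $cs\ge1$, then $\hat u=u_{c,\lambda}=c$. Hence
$$\mathbb E\|\hat u-u_{c,\lambda}\|_2^2\le 8\eta^2\alpha/\lambda+r^2/32=2\alpha L+r^2/32 .$$
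The functions $u_{c,\lambda}$ and $u_c$ coincide if $L\le1$. Otherwise they differ on a set of measure at most $4\alpha L$. So $\|u_{c,\lambda}-u_c\|_2^2\le16\alpha L$, and
$$\mathbb E\|\hat u-u_c\|_2^2\le36\alpha L+r^2/16=r^2/8 .$$

By Markov's inequality, the event $E_c=\{\|\hat u-u_c\|_2\le r/2\}$ has $Q^k$-probability at least $1/2$. Data processing gives
$$kI(\lambda)\ge\tfrac12\ln\big(1/P^k(E_c)\big)-\ln2 .$$
The events for distinct members of $U'$ are disjoint, so $\ln|U'|\le2kI(\lambda)+\ln4$.

If $L\le1$, then $k=O(\alpha\log(4/r)/(\gamma r)^2)$ and $\alpha I(1)=O(\Lambda)$. If $L>1$, then $k=O(\log(4/r)/\gamma^2)$ and $I(\lambda)=O(\Lambda/r^2)$, using $\lambda^2\le\lambda=576\alpha/r^2$. Either case gives the bound. □

*Proof of Theorem 1.* Let $r_j=2^{1-j}$, and let $J$ be least with $r_J\le\epsilon/8$. For $0\le j\le J$, let $U_j$ be a maximal subset of $U$ with pairwise distances greater than $r_j$. Then $U_0$ consists of a single function $u_0$. For $j\ge1$, each $u\in U_j$ has a parent $u'\in U_{j-1}$ within distance $2r_j$. By Lemma 2, $\ln|U_j|\le H/r_j^2$ for some $H\ge1$ with $H=O(\Lambda\log(2/\epsilon)/\gamma^2)$.

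Draw $n$ labeled examples $(x,y)$. For each $j\ge1$ and $u\in U_j$, apply (F1) to $y(u(x)-u'(x))$ with failure probability $1/(10\cdot2^j|U_j|)$. The variance is at most $4r_j^2$, and the logarithm of the inverse failure probability is $O(H/r_j^2)$. Take $n$ to be a large constant times $HJ^2/\epsilon^2$. Then (F1) applies, and with probability at least $9/10$ every estimate has error $O(\sqrt{H/n})\le\epsilon/(8J)$.

Summing along parents estimates $\langle u-u_0,f\rangle$ within $\epsilon/8$ for all $u\in U_J$. Let $\bar u$ have the largest estimate. Since $U_J$ is an $\epsilon/8$-net of $U$, (2) gives
$$\langle\bar u,f\rangle\ge\mathrm{cor}(\mathcal C,f)-\alpha-3\epsilon/8 .$$

The function $\bar u$ is the average of $\mathrm{sign}(\bar u-\theta)$ over $\theta\in[-1,1]$, so some threshold does at least as well. These thresholds form a class of VC dimension at most one. With $O(1/\epsilon^2)$ further examples, the empirically best threshold loses at most $\epsilon/2$ with probability at least $9/10$. □

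## 4 Lower Bounds

Both lower bounds use one construction. Throughout, $z$ is a standard normal variable.

**Definition 2.** *A profile is a measurable function $\psi:\mathbb R\to[-1,1]$ together with a number $t$ such that*
$$p:=\frac{1-\mathbb E\psi(z)}2\ge\frac13,\qquad \sigma:=-\mathbb E[(t-z)_+\psi(z)]-\mathbb E(z-t)_+>0 .$$

Fix a profile. Constants in this section may depend on the profile, and in Section 4.3 on $\kappa$, but on nothing else. We assume $\gamma,\alpha\le1/2$ and that $\epsilon/\alpha$ is below a sufficiently small constant. The notation $o(1)$ means a quantity that tends to zero with $\epsilon/\alpha$, uniformly in the other parameters. Put $\zeta=\gamma\epsilon$, and let $d\ge\zeta^{-10}$ be a power of $4$.

### 4.1 The Class and Its Weak Learner

Let $Z\subset\mathbb R^d$ be the union of the bases in (F3), with the uniform measure $\nu$. Its size $N$ lies in $[d^2/2,d^2]$. Distinct points satisfy $|x\cdot x'|\le d^{-1/2}$, and $\mathbb E_\nu[xx^{\mathsf T}]=\mathrm{Id}/d$. Set
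$$V=\frac{\alpha+3\epsilon}{2p}=\Theta(\alpha),\qquad R=\lfloor1/V\rfloor=\Theta(1/\alpha).$$
Our assumptions give $V\le1$. The domain $X$ consists of $R$ copies of $Z$, called *regions*, and one extra point. Each region has mass $V$, spread uniformly. The extra point has the remaining mass.

Call $S\subseteq Z$ *admissible* if it satisfies two conditions:

1. $|\nu(S)-p|\le\epsilon/(2V)$. Equivalently, $\alpha+2\epsilon\le2V\nu(S)\le\alpha+4\epsilon$.
2. For some $\theta\in\mathbb R^d$ with $|\theta|^2\le2d$, the function $v(x)=\theta\cdot x-t$ satisfies
$$-\mathbb E_\nu[v1_S]-\mathbb E_\nu[|v|1_{Z\setminus S}]\ge\sigma/2 .$$

The class $\mathcal C$ consists of all functions $1-2\cdot1_S$ in which $S$ is an admissible subset of a single region. For such a concept $c$ and any target $f$,
$$\langle c,f\rangle=\mathbb E_\mu f+2V\nu(S)-2V\,\mathbb E_\nu[(1+f)1_S].\tag{3}$$

Define a kernel on $Z$ by
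$$K(x,x')=\tfrac12\left(\sqrt d\,(x\cdot x')\,1[x\ne x']+d^{-1/2}\right),$$
so that $|K|\le1$. Write $(Kf)(x)=\mathbb E_{x'\sim\nu}[K(x,x')f(x')]$. If $\Pi$ is the orthogonal projection of $L_2(\nu)$ onto linear functions, then
$$Kf=\frac{\Pi f+\mathbb E_\nu f-(d/N)f}{2\sqrt d}.$$
It follows that $\|Kf\|_2\le\|f\|_2/\sqrt d$. The *signal* of $f:Z\to[-1,1]$ is
$$A(f):=\sqrt d\,\langle f,Kf\rangle_\nu\ \ge\ \tfrac12\|\Pi f\|_2^2+\tfrac12(\mathbb E_\nu f)^2-1/d .$$
Put $B=\sqrt2+|t|$ and $a=\sigma^2/(100B^2)$. We first show that a target that is nearly $-1$ on an admissible set has constant signal, whatever it does elsewhere.

**Lemma 3.** *If $S$ is admissible and $\mathbb E_\nu[(1+f)1_S]\le2\epsilon/V$, then $A(f)\ge3a$.*

*Proof.* Take $v$ from condition 2, so that $\|v\|_2\le B$. Since $(1+f)^2\le2(1+f)$, Cauchy–Schwarz gives
$$\mathbb E_\nu[vf]\ge\sigma/2+\mathbb E_\nu[v(1+f)1_S]\ge\sigma/2-B\sqrt{4\epsilon/V}\ge\sigma/4 .$$
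On the other hand, $\mathbb E_\nu[vf]\le B\max\{\|\Pi f\|_2,|\mathbb E_\nu f|\}$. Hence $A(f)\ge\sigma^2/(32B^2)-1/d\ge3a$. □

The weak learner is given in Figure 1.

---

**SCAN AND LEARN**

Parameters: $\beta=8\zeta/V$, $\ q_0=\lceil(8\beta/a)^2d\rceil$, $\ s=\lceil q_0/R\rceil$.

Input: $m=\lceil2(2s+q_0)/V\rceil$ unlabeled examples.

1. If some region has fewer than $2s+q_0$ examples, output $0$ and stop.
2. In each region, label the first $2s$ examples. Call them $(x_l,y_l)$ and $(x'_l,y'_l)$ for $l\le s$, and compute
$$\hat A=\frac{\sqrt d}{s^2}\sum_{l,l'}y_l\,y'_{l'}K(x_l,x'_{l'}).$$
3. If no region has $\hat A\ge2a$, set $g=0$. Otherwise choose one such region and label its next $q_0$ examples $(x_l,y_l)$. Set $g=0$ outside that region, and inside it set
$$g(x)=\tfrac12\,\mathrm{Im}\prod_{l=1}^{q_0}\left(1+\frac{\mathrm i\,y_lK(x_l,x)}{\sqrt{q_0}}\right).$$
4. Output $h=\gamma+g/2$.

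---

Figure 1: The active weak learner. Here $\mathrm i=\sqrt{-1}$. The product has modulus at most $\sqrt e$, so $|g|\le1$ and $|h|\le1$.

**Lemma 4.** *Figure 1 is a $(\gamma,\gamma\alpha,\zeta^3)$ weak learner for $\mathcal C$. Its label budget and number of unlabeled examples are*
$$q=2sR+q_0=\Theta(\zeta^2d/\alpha^2),\qquad m=\Theta(\zeta^2d/\alpha^3).$$

*Proof.* The counts follow from the parameters. By a Chernoff bound, Step 1 stops with probability at most $Re^{-\Omega(q_0)}=O(\zeta^5)$. Given the regions to which the examples belong, the examples are independent and uniform within those regions.

Consider one region, and let $f$ also denote the restriction of the target to it. The statistic $\hat A$ has mean $A(f)$. Two of its summands are independent unless they share an example, so
$$\mathrm{Var}\,\hat A\le d\left(\frac1{s^2}+\frac{2\|Kf\|_2^2}s\right)\le\frac d{s^2}+\frac2s=O(\zeta^6).$$
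The last step uses $s=\Omega(\zeta^2d)$. Since $R=O(1/\zeta)$, all estimates are within $a$ of their means, except with probability $O(\zeta^5)$. Assume that they are.

Suppose no region is chosen. Then every region has signal below $3a$. Lemma 3 and (3) give $\mathrm{cor}(\mathcal C,f)\le\mathbb E_\mu f+\alpha$, so $h=\gamma$ meets the guarantee.

Now suppose a region is chosen. It has $A(f)\ge a$. By independence,
$$\mathbb Eg(x)=\tfrac12\,\mathrm{Im}\left(1+\mathrm i(Kf)(x)/\sqrt{q_0}\right)^{q_0}.$$
For $|u|\le q_0^{-1/2}$, the second derivative of $(1+\mathrm iu)^{q_0}$ has modulus at most $2q_0^2$. Taylor's theorem gives $|\mathrm{Im}(1+\mathrm iu)^{q_0}-q_0u|\le q_0^2u^2$. Since $q_0/d=o(1)$,
$$\mathbb E\langle g,f\rangle_\nu\ge\tfrac12\left(a\sqrt{q_0/d}-q_0/d\right)\ge\tfrac a4\sqrt{q_0/d}\ge2\beta .$$

As a function of the $l$-th example alone, $\langle g,f\rangle_\nu$ is a constant plus $y_l\,(K(fG))(x_l)/\sqrt{q_0}$. Here $G$ is half the real part of the product of the other factors, so $|G|\le1$. The conditional variance is therefore at most $1/(q_0d)$. The Efron–Stein inequality gives total variance at most $1/d$. Hence $\langle g,f\rangle_\nu\ge\beta$, except with probability $1/(\beta^2d)=O(\zeta^8)$. In that case (3) gives
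$$\langle h,f\rangle\ge\gamma\,\mathbb E_\mu f+V\beta/2=\gamma(\mathbb E_\mu f+4\epsilon)\ge\gamma\big(\mathrm{cor}(\mathcal C,f)-\alpha\big).$$
The total failure probability is $O(\zeta^5)\le\zeta^3$. □

### 4.2 Random Targets

Let $\omega=\min\{\sigma,1\}/4$. Draw $\theta\sim N(0,(1-\omega^2)\mathrm{Id})$ and independent standard normals $\xi_x$, and set
$$z_x=\theta\cdot x+\omega\xi_x\qquad(x\in Z).$$
The covariance matrix $\Sigma$ of $(z_x)$ has unit diagonal and off-diagonal entries of magnitude at most $d^{-1/2}$. It also satisfies $\Sigma\succeq\omega^2\mathrm{Id}$.

For $\phi:\mathbb R\to[-1,1]$, a *$\phi$-labeling* of $Z$ consists of signs $y_x$ that are independent given $(\theta,\xi)$ and have means $\phi(z_x)$. The signs are drawn once and then serve as a fixed $\pm1$-valued target.

**Lemma 5.** *For a $\psi$-labeling, the set $S=\{x:y_x=-1\}$ is admissible with probability $1-o(1)$.*

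*Proof.* We use the sampled $\theta$, which has $|\theta|^2\le2d$ with probability $1-o(1)$. The left side of condition 2 is the average over $x$ of
$$-(t-\theta\cdot x)_+\,y_x-(\theta\cdot x-t)_+ .$$
This expression is $1$-Lipschitz in $\theta\cdot x$, and it has mean $\sigma$ if $\theta\cdot x$ is replaced by $z_x$. Its mean is therefore at least $\sigma-\omega\ge3\sigma/4$.

Terms for distinct points are independent given $\theta$, and each conditional mean is a function of $\theta\cdot x$. By (F2), the average has variance $O(d^{-1/2})$. The same variance bound holds for $\nu(S)$, whose mean is $p$. Since $d^{-1/2}=o(\epsilon^2)$, Chebyshev's inequality gives both conditions. □

The *gain* of a hypothesis $h$ on $Y\subseteq X$ is $\mathbb E_\mu[(h-1)f1_Y]$. It measures the improvement over the constant $+1$. If $f=-1$ on an admissible set, then (3) gives $\mathrm{cor}(\mathcal C,f)\ge\mathbb E_\mu f+\alpha+2\epsilon$. For such a target,
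$$\langle h,f\rangle\ge\mathrm{cor}(\mathcal C,f)-\alpha-\epsilon\quad\Longrightarrow\quad\text{the gain on $X$ is at least }\epsilon.\tag{4}$$

The next two lemmas limit what adaptive queries reveal.

**Lemma 6.** *Suppose an algorithm adaptively reads at most $\tau$ of the values $z_x$. Given its coins and observations, the unread values are jointly normal, and each has variance at least $1-\tau/(\omega^2d)$. Their covariance matrix is dominated, in the semidefinite order, by the corresponding submatrix of $\Sigma$.*

*Proof.* Given the coins, each query is determined by the earlier answers. Conditioning on a transcript is therefore the same as conditioning on the observed values at a fixed set $T$ with $|T|\le\tau$. The conditional law is normal, and its covariance is a Schur complement. The variance at $x\notin T$ decreases by
$$\Sigma_{xT}\Sigma_{TT}^{-1}\Sigma_{Tx}\le|\Sigma_{Tx}|^2/\omega^2\le\tau/(\omega^2d).\qquad\square$$

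**Lemma 7.** *Suppose $\psi-\phi$ is orthogonal under $N(0,1)$ to all polynomials of degree less than $k$. Let $\rho=\sqrt{2\tau/(\omega^2d)}<1$. If an algorithm adaptively reads at most $\tau$ labels, then its acceptance probabilities on a $\psi$-labeling and on a $\phi$-labeling differ by at most $N\rho^k$.*

*Proof.* Change $\psi$ to $\phi$ at one point of $Z$ at a time. It suffices to bound the effect of each change by $\rho^k$.

Consider the change at $x$, and put $\Delta=\psi-\phi$. Generate each other label from its $z$-value and an independent uniform variable. Fix these uniform variables and the algorithm's coins. Let $D_+,D_-\in\{0,1\}$ be the algorithm's decisions when $y_x$ is forced to be $+1$ and $-1$. The change in acceptance probability is
$$\tfrac12\,\mathbb E[\Delta(z_x)(D_+-D_-)].$$
Both decisions can be computed by adaptively reading at most $2\tau$ values other than $z_x$. Let $\mathcal F$ be this transcript. The change is at most $\frac12\mathbb E\big|\mathbb E[\Delta(z_x)\mid\mathcal F]\big|$ in absolute value.

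By Lemma 6, $z_x$ is normal given $\mathcal F$, with variance at least $1-\rho^2$. On an enlarged probability space we can thus write $z_x=M+G$, where $G\sim N(0,1-\rho^2)$ is independent of $(\mathcal F,M)$. Since $z_x$ is standard normal, characteristic functions show that $M\sim N(0,\rho^2)$. Jensen's inequality and (F2) now give
$$\mathbb E\big|\mathbb E[\Delta(z_x)\mid\mathcal F]\big|\le\big\|\mathbb E[\Delta(M+G)\mid M]\big\|_2\le2\rho^k.\qquad\square$$

### 4.3 Active Weak Learners

We now choose a profile whose low moments agree with those of a nonnegative function. That function supplies the decoys.

*Proof of Theorem 2.* Let $k=\max\{12,\lceil60/\kappa\rceil\}$. For $t>1$, let $P_t$ be the polynomial of degree less than $k$ satisfying
$$\mathbb E\big[P_t(z)z^j1_{|z|\le1}\big]=2\,\mathbb E\big[z^j1_{z>t}\big]\qquad(0\le j<k).$$
The matrix of this linear system is positive definite and does not depend on $t$. The right sides tend to zero as $t\to\infty$. We may therefore fix $t$ so that $|P_t|\le1$ on $[-1,1]$. Define
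$$\psi(z)=P_t(z)1_{|z|\le1}-1_{z>t},\qquad\phi(z)=1_{z>t}.$$

By construction, $\psi-\phi$ is orthogonal to all polynomials of degree less than $k$. In particular, $p=(1-\Pr[z>t])/2\ge1/3$. Also,
$$\mathbb E[(t-z)_+\psi]=\mathbb E[(z-t)_+\psi]-\mathbb E[(z-t)\phi]=-2\,\mathbb E(z-t)_+ .$$
So $\sigma=\mathbb E(z-t)_+>0$, and $(\psi,t)$ is a profile.

Use the class and weak learner of Section 4.1 with $\zeta^{-10}\le d<4\zeta^{-10}$. By Lemma 4, $q=\Theta(\zeta^{-8}\alpha^{-2})\ge\alpha^{-2}$ and $m=O(q/\alpha)$. Set
$$\tau=\lfloor\omega^2d^{1-6/k}/4\rfloor=\Omega(\sqrt d).$$
Suppose, for a contradiction, that some learner with excess $\alpha+\epsilon$ makes at most $n\le R\tau/2$ queries.

In *world $0$*, the target is an independent $\phi$-labeling on each region and is $+1$ on the extra point. We call these regions *decoys*. *World $j$*, for $1\le j\le R$, is the same except that region $j$ has a $\psi$-labeling.

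*Decoys give almost no gain.* In any world, fix a set of decoy regions. Condition on all $z$-values and on the learner's coins and transcript. The unread decoy labels are then independent and have nonnegative means. Since $h-1\le0$, their contribution to the gain has mean at most zero. Its variance is at most $4RN(V/N)^2\le4/N$. The queried points contribute at most $2nV/N\le\tau/N=o(\epsilon)$. So the gain on the fixed set is at most $\epsilon/4$ with probability $1-o(1)$.

*The learner must gain on the remaining region.* In world $j$, Lemma 5 and (4) show that the total gain is at least $\epsilon$ with probability at least $2/3-o(1)$. The extra point contributes at most zero. Hence the gain on region $j$ is at least $3\epsilon/4$ with probability at least $2/3-o(1)$.

*This yields a distinguisher.* By averaging and Markov's inequality, there is a region $j$ that receives more than $\tau$ queries with probability at most $1/2$ in world $0$. Given access to an unknown labeling of $Z$, place it on region $j$, generate decoys elsewhere, and run the learner. If it attempts more than $\tau$ queries in region $j$, stop and accept. Otherwise, estimate its gain on region $j$ from $\tau$ further uniformly random labels, and accept if the estimate is at least $\epsilon/2$. The estimate is unbiased and has variance at most $4/\tau=o(\epsilon^2)$.

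This test accepts a $\psi$-labeling with probability at least $2/3-o(1)$. It accepts a $\phi$-labeling with probability at most $1/2+o(1)$. But it reads at most $2\tau$ labels, so Lemma 7 bounds the difference by
$$N\left(\frac{4\tau}{\omega^2d}\right)^{k/2}\le d^2\cdot d^{-3}=o(1).$$
This is a contradiction. The number of queries therefore exceeds
$$R\tau/2=\Omega\big(d^{1-6/k}/\alpha\big)=\Omega(\zeta^\kappa d/\alpha)=\Omega\big(\alpha q/\zeta^{2-\kappa}\big).\qquad\square$$

### 4.4 Passive Weak Learners

Here no decoys are needed. We use a slab that is wide enough to force a signal, but narrow enough that partial information never makes $-1$ the likelier label.

*Proof of Theorem 3.* Take $t=1.2$ and $\psi=1-2\cdot1_{[-t,0]}$. Then $p=\Pr[-1.2\le z\le0]>1/3$. Let $\chi$ be $-1$ on $[-t,0]\cup(t,\infty)$ and $+1$ elsewhere. It is odd almost everywhere, so
$$\sigma=\mathbb E[(z-t)\chi(z)]=\mathbb E[z\chi(z)]=\sqrt{2/\pi}\,\big(1-2e^{-t^2/2}\big).$$
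This is positive because $1.44>2\ln2$. Use the class of Section 4.1 with any power of four $d\ge\zeta^{-10}$. Labeling all the examples makes Figure 1 a passive weak learner with $m=\Theta(\zeta^2d/\alpha^3)$.

Let $f$ be a $\psi$-labeling on region $1$ and $+1$ elsewhere. By Lemma 5, $f\in\mathcal C$ with probability $1-o(1)$. In that case, by (4), success requires gain at least $\epsilon$ on region $1$.

Put $\tau=\lfloor\omega^2d/20\rfloor$. Suppose the learner sees at most $\tau$ labels in region $1$, and reveal the corresponding $z$-values as well. By Lemma 6, each unread $z_x$ is conditionally normal with variance at least $0.95$. Whatever its conditional mean,
$$\Pr[f(x)=-1\mid\text{transcript}]\le\frac{1.2}{\sqrt{2\pi\cdot0.95}}<\frac12 .$$
The gain on unread points thus has conditional mean at most zero.

Let $\Sigma'$ be the conditional covariance matrix of the unread values. Lemma 6 implies $\|\Sigma'\|_F\le\|\Sigma\|_F$. By (F2), the conditional variance of the gain on unread points is at most
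$$\frac4{0.95N^2}\sum_{x,x'}|\Sigma'_{xx'}|\le\frac{5\|\Sigma\|_F}N\le5\sqrt{1/N+1/d}=o(\epsilon^2).$$
The points that were read contribute at most $2\tau/N=o(\epsilon)$. So the learner succeeds with probability $o(1)$.

A membership-query learner therefore needs more than $\tau=\Omega(\alpha^3m/\zeta^2)$ queries. A passive learner with at most $\tau/(2V)$ examples receives more than $\tau$ of them in region $1$ with probability at most $1/2$. The locations of its examples are independent of the target, so it succeeds with probability at most $1/2+o(1)$. It therefore needs more than $\tau/(2V)=\Omega(\alpha^2m/\zeta^2)$ examples. □

## 5 Conclusion

When the accuracy parameter is small compared with the floor, the overhead of Kalai and Kanade can be reduced by a factor of about $\alpha^2$ for passive weak learners and about $\alpha$ for weak learners with queries. In the range covered by Theorems 2 and 3, neither exponent can be improved.

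Three questions are not settled here. Theorem 1 builds covers of the class, and we do not show that its label bounds can be attained efficiently. The bounds for active learners differ by logarithms and the factor $(\gamma\epsilon)^{-\kappa}$. Finally, the constant $b$ in Theorem 2 depends on $\kappa$, so the optimal overhead of active learners at a prescribed excess such as $2\alpha$ remains to be found.

## References

[1] A. T. Kalai and V. Kanade. Potential-based agnostic boosting. In *NIPS*, 2009.

[2] V. Feldman. Distribution-specific agnostic boosting. In *Innovations in Computer Science*, 2010.

[3] U. Ghai and K. Singh. Sample-efficient agnostic boosting. In *NeurIPS*, 2024.

[4] U. Ghai and K. Singh. Sample-optimal agnostic boosting with unlabeled data. arXiv:2503.04706, 2025.

[5] A. da Cunha, M. M. Høgsgaard, A. Paudice, and Y. Sun. Revisiting agnostic boosting. arXiv:2503.09384, 2025.

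[6] A. da Cunha, M. M. Høgsgaard, and A. Paudice. Sample-near-optimal agnostic boosting with improved running time. arXiv:2601.11265, 2026.

[7] G. Blanc, A. Hayderi, C. Koch, and L.-Y. Tan. The sample complexity of smooth boosting and the tightness of the hardcore theorem. In *FOCS*, 2024.

[8] G. M. Benedek and A. Itai. Learnability with respect to fixed distributions. *Theoretical Computer Science*, 86(2):377–389, 1991.

[9] R. Impagliazzo. Hard-core distributions for somewhat hard problems. In *FOCS*, 1995.

[10] R. E. Schapire, Y. Freund, P. Bartlett, and W. S. Lee. Boosting the margin: a new explanation for the effectiveness of voting methods. *Annals of Statistics*, 26(5):1651–1686, 1998.

[11] D. Bartl and S. Mendelson. Uniform mean estimation via generic chaining. arXiv:2502.15116, 2025.

[12] W. Kong and G. Valiant. Estimating learnability in the sublinear data regime. In *NeurIPS*, 2018.

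[13] I. Diakonikolas, D. M. Kane, and A. Stewart. Statistical query lower bounds for robust estimation of high-dimensional Gaussians and Gaussian mixtures. In *FOCS*, 2017.

[14] R. O'Donnell. *Analysis of Boolean Functions*. Cambridge University Press, 2014.

[15] A. R. Calderbank, P. J. Cameron, W. M. Kantor, and J. J. Seidel. $\mathbb Z_4$-Kerdock codes, orthogonal spreads, and extremal Euclidean line-sets. *Proceedings of the London Mathematical Society*, 75(2):436–480, 1997.
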